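\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Cl}{\mathbf{Cl}}
\newcommand{\bD}{\boldsymbol\Delta}

\begin{document}

\title{A Short Proof of the Capacity Region for\\ Adaptive Interference Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mylonakis, Stavrou and Skoglund characterized the rates at which one can communicate over a compound discrete memoryless channel while the type of the interference at an external observer stays, on average, within a state-dependent distance $\Delta_s$ of a target. The alphabets and the state set are finite, and neither terminal knows the state. We give a short, self-contained proof of their theorem. Both directions rest on one likelihood ratio: achievability follows from Markov's inequality and the law of large numbers, and the converse from Jensen's inequality. The proof needs no typical sets, no entropy calculus, no repetition of codes and no intermediate capacity region.
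\end{abstract}

\section{Introduction}

A transmitter is heard by devices other than its receiver, and limiting what they hear costs rate. Bandemer and El Gamal \cite{bandemer} measured this disturbance by an information rate. Blasco-Serrano, Thobaben and Skoglund \cite{serrano} constrained its type instead, in the spirit of empirical coordination \cite{cuff}, and found the capacity region for one user on a discrete memoryless channel (DMC). Mylonakis, Stavrou and Skoglund developed a version of empirical coordination that only bounds the expected distance to the target type \cite{fidelity}. In \cite{mss} they applied it to the compound channel \cite{blackwell}, with a separate tolerance for each state. They call this problem \emph{adaptive} interference coordination, and its capacity region \cite[Theorem~3]{mss} is their main result.

The only earlier proof of that result known to us is the one in \cite{mss}. It first solves a problem of \emph{multiple} interference coordination, using strong typicality, a counting converse and an extension of \cite[Lemma~10]{serrano} that is stated without proof. It then passes to the adaptive problem by repeating codes over many blocks. One could also assemble a proof from textbook parts. Achievability would come from the compound coding theorem, proved by the method of types \cite{ck} or by typicality and a packing lemma \cite{egk}. The converse would use Fano's inequality, data processing, the chain rule and the concavity of mutual information, as \cite{serrano} does for one state.

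In this paper we treat the set-up of \cite{mss}: a compound DMC with finite alphabets and finitely many states, with input $X$, receiver output $Y$ and interference $Z$, and with the state unknown at both terminals. We replace the machinery of both routes by two expectations, \eqref{eq:mean} and \eqref{eq:two} below. The first handles all competing codewords in all states. The second bounds the rate directly in single-letter form, at the type of the whole codebook. That type meets the interference constraints exactly, so the converse needs no continuity or compactness argument either.

The capacity formula is due to \cite{mss}, and the individual devices are classical. Our contribution is the short proof that they give together. The decoder is the generalized MAP decoder of Abbe and Zheng \cite{abbe}, with a sum in place of their maximum. Bounding a competing codeword through a likelihood ratio goes back to Shannon \cite{shannon}, and \eqref{eq:rcu} is a relaxed random-coding union bound in the sense of \cite{ppv}. Our rate bound is a change-of-measure form of Fano's inequality (compare \cite{hanverdu} and the meta-converse of \cite{ppv}), obtained by the Jensen step familiar from the Donsker--Varadhan formula. Applying convexity to the expected type of the interference is an idea of \cite{serrano,mss}. None of the results just cited is assumed in our proofs.

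We obtain the following:
\begin{enumerate}
\item[(R1)] A two-way correspondence between codes and input distributions (Theorem~\ref{th:codes});
\item[(R2)] As a by-product, the region for multiple coordination when the interference channels have rational entries, as in \cite{mss} (Corollary~\ref{cor:multiple});
\item[(R3)] The region for adaptive coordination, directly from (R1) and with no rationality assumption (Theorem~\ref{th:main}).
\end{enumerate}

\section{Preliminaries}

The sets $\mathbb X,\mathbb Y,\mathbb Z,\mathbb S$ are finite, logarithms are to base $2$, and rates and tolerances are nonnegative. We write $\mathbf P(\mathbb X)$ for the set of probability mass functions (PMFs) on $\mathbb X$, and $\Cl$ for closure.

\begin{definition}[Type and variational distance]
The type $P_{\mathbf x}$ of $\mathbf x\in\mathbb X^n$ is the PMF $P_{\mathbf x}(a)=\frac1n|\{i:x_i=a\}|$. The types of all lengths form the set $\mathbf P^e(\mathbb X)$ of PMFs with rational entries. The variational distance between two PMFs is $V(Q,Q')=\sum_c|Q(c)-Q'(c)|$.
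\end{definition}

\begin{definition}[Compound DMC]
The state $s\in\mathbb S$ is fixed during the block. Each input letter $a$ produces the outputs $(b,c)\in\mathbb Y\times\mathbb Z$ with probability $p_s(b,c|a)$, independently across uses. The marginals of $p_s$ are $W_s(b|a)$ and $T_s(c|a)$.
\end{definition}

\begin{definition}[Likelihood ratio and mutual information]
An input PMF $N\in\mathbf P(\mathbb X)$ gives the output PMFs
\[
q_s=\sum_aN(a)W_s(\cdot|a),\quad G_s(N)=\sum_aN(a)T_s(\cdot|a).
\]
Let $\ell_s(a,b)=W_s(b|a)/q_s(b)$ if $q_s(b)>0$, and $\ell_s(a,b)=0$ otherwise. Define
\begin{align*}
L_s(\mathbf x,\mathbf y)&=\prod_{i=1}^n\ell_s(x_i,y_i),\\
I_s(N)&=\sum_{a,b}N(a)W_s(b|a)\log\ell_s(a,b).
\end{align*}
The last sum runs over the pairs with $N(a)W_s(b|a)>0$, for which $\ell_s(a,b)>0$. Thus $I_s(N)$ is the mutual information between $X\sim N$ and $Y$ in state $s$.
\end{definition}

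\begin{definition}[Communication-coordination code]
A $(2^{nR},n)$-code has $K=\lceil2^{nR}\rceil$ codewords $\mathbf x(1),\dots,\mathbf x(K)\in\mathbb X^n$ and a decoder $\hat m:\mathbb Y^n\to\{1,\dots,K\}$, none of which depends on $s$. The message $M$ is uniform, the input is $\mathbf X=\mathbf x(M)$, and the outputs are $\mathbf Y$ and $\mathbf Z$. For a given code, $\Pr_s$ and $\E_s$ denote probability and expectation in state $s$, and $e_s=\Pr_s(\hat m(\mathbf Y)\ne M)$.
\end{definition}

\section{Multiple Interference Coordination}

An input PMF $N$ determines one interference PMF $G_s(N)$ for each state. Our first theorem says that a single reliable code can produce all of them, and that every code is governed by some $N$.

\begin{theorem}\label{th:codes}
The following hold for every compound DMC with finite alphabets and finitely many states.
\begin{enumerate}
\item[(a)] Let $N\in\mathbf P(\mathbb X)$, and let $R=0$ or $0<R<\min_sI_s(N)$. There are $(2^{nR},n)$-codes, $n=1,2,\dots$, such that for every $s$,
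\[
e_s\to0\quad\text{and}\quad\E_sV\big(G_s(N),P_{\mathbf Z}\big)\to0.
\]
\item[(b)] For every $(2^{nR},n)$-code there is a type $N\in\mathbf P^e(\mathbb X)$ such that for every $s$,
\[
\E_sP_{\mathbf Z}=G_s(N)\quad\text{and}\quad(1-e_s)R\le I_s(N)+\tfrac1n.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The rest of this section recovers \cite[Theorem~1]{mss}. It is not used in Section~\ref{s:adaptive}.

\begin{definition}[Multiple achievability and capacity region]
A rate $R$ is multiply achievable with types $Q_s\in\mathbf P^e(\mathbb Z)$, $s\in\mathbb S$, if there is a sequence of $(2^{nR},n)$-codes for which, in each state $s$, $e_s\to0$ and $V(Q_s,P_{\mathbf Z})\to0$ in probability. The region $C$ is the closure of the set of these tuples $(R,(Q_s)_s)$.
\end{definition}

\begin{corollary}\label{cor:multiple}
If every $T_s$ has rational entries, then
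\[
C=\Cl\Big\{\big(R,(G_s(N))_s\big):N\in\mathbf P^e(\mathbb X),\ R\le\min_sI_s(N)\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
Since $V\le2$, convergence of $V$ to zero in probability and in mean are equivalent. Each $G_s(N)$ in the formula is a type, so Theorem~\ref{th:codes}(a) gives the inclusion $\supseteq$. Conversely, take codes that achieve $(R,(Q_s)_s)$, and let $N_n$ be their types from Theorem~\ref{th:codes}(b). By convexity, $V(Q_s,G_s(N_n))\le\E_sV(Q_s,P_{\mathbf Z})\to0$. Also $R_n=\min\{R,\min_sI_s(N_n)\}\to R$. Hence $(R,(Q_s)_s)$ is the limit of the tuples $(R_n,(G_s(N_n))_s)$.
\end{IEEEproof}

\section{Adaptive Interference Coordination}
\label{s:adaptive}

We now fix one target $Q\in\mathbf P(\mathbb Z)$ and let the tolerance vary with the state. Write $\bD=(\Delta_s)_{s\in\mathbb S}$.

\begin{definition}[Achievability]
A rate $R$ is $\bD$-achievable with target $Q$ if, for every $\epsilon>0$ and all sufficiently large $n$, some $(2^{nR},n)$-code satisfies
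\begin{equation}\label{eq:ach}
e_s<\epsilon\quad\text{and}\quad\E_sV(Q,P_{\mathbf Z})\le\Delta_s\quad\text{for all }s.
\end{equation}
\end{definition}

\begin{definition}[Adaptive capacity region]
The region $R^I(Q)$ is the closure of the set of tuples $(R,\bD)$ for which $R$ is $\bD$-achievable with target $Q$.
\end{definition}

The intersection of the $\Delta_s$-pre-images of $Q$, in the terminology of \cite{mss}, is
\[
\mathcal F(\bD)=\big\{N\in\mathbf P^e(\mathbb X):V(Q,G_s(N))\le\Delta_s\ \ \forall s\big\}.
\]

\begin{theorem}\label{th:main}
For every compound DMC with finite alphabets and finitely many states, and for every $Q\in\mathbf P(\mathbb Z)$, we have $R^I(Q)=\Cl\,\mathcal A$, where
\[
\mathcal A=\Big\{(R,\bD):\mathcal F(\bD)\ne\emptyset,\ R\le\sup_{N\in\mathcal F(\bD)}\min_sI_s(N)\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $(R,\bD)\in\mathcal A$ and $\eta>0$, and put $R'=\max\{R-\eta,0\}$. Choose $N\in\mathcal F(\bD)$ such that $R'=0$ or $R'<\min_sI_s(N)$. The codes of Theorem~\ref{th:codes}(a) with rate $R'$ have $e_s\to0$. By the triangle inequality, for all large $n$ they also have
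\[
\E_sV(Q,P_{\mathbf Z})\le\Delta_s+\E_sV(G_s(N),P_{\mathbf Z})\le\Delta_s+\eta.
\]
So $R'$ is $(\Delta_s+\eta)_s$-achievable. Letting $\eta\to0$ gives $(R,\bD)\in R^I(Q)$.

Conversely, let $R$ be $\bD$-achievable and let $\epsilon>0$. Take a code that satisfies \eqref{eq:ach} with $n>1/\epsilon$, and let $N$ be its type from Theorem~\ref{th:codes}(b). Since $V(Q,\cdot)$ is convex,
\[
V(Q,G_s(N))=V(Q,\E_sP_{\mathbf Z})\le\E_sV(Q,P_{\mathbf Z})\le\Delta_s.
\]
So $N\in\mathcal F(\bD)$, and $\min_sI_s(N)\ge(1-\epsilon)R-\epsilon$. As $\epsilon$ is arbitrary, $(R,\bD)\in\mathcal A$. Taking closures finishes the proof.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:main} is \cite[Theorem~3]{mss}, where $Q$ and the channel are taken to be rational. That paper writes a maximum. We write a supremum because it need not be attained at a type. The proof above is unchanged if $\mathcal F(\bD)$ is defined with $\mathbf P(\mathbb X)$ in place of $\mathbf P^e(\mathbb X)$. The region is therefore the same, and in that version the supremum is a maximum by continuity and compactness.
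\end{remark}

\appendix[Proof of Theorem~\ref{th:codes}]

\paragraph*{\bf Achievability, part (a)}
\begin{itemize}
\item Codebook: Draw all $nK$ letters of $\mathbf X(1),\dots,\mathbf X(K)$ independently from $N$, and independently of $M$. Below, $\E$ includes the average over this choice.

\item Decoder Design: Let $L=\sum_{t\in\mathbb S}L_t$. Given $\mathbf y$, output the smallest $m$ that maximizes $L(\mathbf X(m),\mathbf y)$.

\item Performance Analysis: For every $m$ and every fixed $\mathbf y\in\mathbb Y^n$,
\begin{equation}\label{eq:mean}
\E L(\mathbf X(m),\mathbf y)=\sum_{t}\prod_{i}\sum_aN(a)\ell_t(a,y_i)\le|\mathbb S|,
\end{equation}
because each innermost sum is $1$ or $0$.

Fix the true state $s$. The triples $(X_i,Y_i,Z_i)$ are i.i.d.\ with PMF $N(a)p_s(b,c|a)$, so $L_s(\mathbf X,\mathbf Y)>0$ almost surely. An error requires $L(\mathbf X(m),\mathbf Y)\ge L(\mathbf X,\mathbf Y)\ge L_s(\mathbf X,\mathbf Y)$ for some $m\ne M$. Given $(M,\mathbf X,\mathbf Y)$, the other $K-1$ codewords keep their original distribution. Hence \eqref{eq:mean}, Markov's inequality and the union bound give
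\begin{equation}\label{eq:rcu}
\E e_s\le\E\min\Big\{1,\frac{(K-1)|\mathbb S|}{L_s(\mathbf X,\mathbf Y)}\Big\}.
\end{equation}
By the weak law of large numbers,
\[
\tfrac1n\log L_s(\mathbf X,\mathbf Y)\to I_s(N),\quad V(G_s(N),P_{\mathbf Z})\to0
\]
in probability. Either $K=1$, or $K-1<2^{nR}$ with $R<I_s(N)$. In both cases the minimum in \eqref{eq:rcu} tends to zero in probability. This minimum and $V$ are bounded, so their means tend to zero as well. Therefore the average over codebooks of
\[
\sum_{s\in\mathbb S}\Big(e_s+\E_sV\big(G_s(N),P_{\mathbf Z}\big)\Big)
\]
tends to zero. For each $n$, keep a codebook for which this sum is at most its average.
\end{itemize}

\paragraph*{\bf Converse, part (b)}
Let $N$ be the type of the word of length $nK$ obtained by concatenating all the codewords. Then
\[
\frac1n\sum_{i=1}^n{\Pr}_s\big((X_i,Y_i,Z_i)=(a,b,c)\big)=N(a)p_s(b,c|a).
\]
It follows that $\E_sP_{\mathbf Z}=G_s(N)$, that $L_s(\mathbf X,\mathbf Y)>0$ almost surely, and that $\E_s\log L_s(\mathbf X,\mathbf Y)=nI_s(N)$.

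Let $w(m,\mathbf y)=K$ if $\hat m(\mathbf y)=m$, and $w(m,\mathbf y)=1$ otherwise. Write $q_s^n(\mathbf y)=\prod_iq_s(y_i)$. Whenever the probability of $(M,\mathbf Y)=(m,\mathbf y)$ is positive, it equals $\frac1Kq_s^n(\mathbf y)L_s(\mathbf x(m),\mathbf y)$. Consequently
\begin{equation}\label{eq:two}
\E_s\frac{w(M,\mathbf Y)}{L_s(\mathbf X,\mathbf Y)}\le\sum_{\mathbf y}q_s^n(\mathbf y)\,\frac1K\sum_mw(m,\mathbf y)\le2,
\end{equation}
since $\sum_mw(m,\mathbf y)\le2K-1$. Jensen's inequality for the logarithm turns \eqref{eq:two} into
\[
(1-e_s)\log K-nI_s(N)\le1.
\]
Dividing by $n$ and using $\log K\ge nR$ proves (b). \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{bandemer}
B.~Bandemer and A.~El~Gamal, ``Communication with disturbance constraints,'' arXiv:1103.0996, 2011.

\bibitem{serrano}
R.~Blasco-Serrano, R.~Thobaben, and M.~Skoglund, ``Communication and interference coordination,'' arXiv:1402.4353, 2014.

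\bibitem{cuff}
P.~W. Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4181--4206, 2010.

\bibitem{fidelity}
M.~Mylonakis, P.~A. Stavrou, and M.~Skoglund, ``Empirical coordination subject to a fidelity criterion,'' arXiv:1907.06445, 2019.

\bibitem{mss}
M.~Mylonakis, P.~A. Stavrou, and M.~Skoglund, ``Adaptive interference coordination over channels with unknown state at the encoder and the decoder,'' arXiv:2105.07535, 2021.

\bibitem{blackwell}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, no.~4, pp. 1229--1241, 1959.

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{egk}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

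\bibitem{abbe}
E.~Abbe and L.~Zheng, ``Linear universal decoding for compound channels: a local to global geometric approach,'' arXiv:0809.5217, 2008.

\bibitem{shannon}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, pp. 6--25, 1957.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp. 2307--2359, 2010.

\bibitem{hanverdu}
T.~S. Han and S.~Verd\'u, ``Generalizing the Fano inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp. 1247--1251, 1994.

\end{thebibliography}

\end{document}
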